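\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}
\title[Inner balls for attainable sets]{Vertices, generic drifts, and the inner ball property of attainable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

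\begin{abstract}
The attainable sets of a smooth control system are known to acquire inner balls when the velocity sets have inner balls themselves. This requires velocity sets of full dimension. We show that, up to a null set of drifts, the exact requirement is the absence of vertices. Let $F(x)=\co f(x,U)$ be any real analytic system in $\R^n$, $n\ge2$, with linear growth and a compact subanalytic control set. If $F(x)$ has a vertex for all $x$ in some nonempty open set, then for every smooth drift $b$ some attainable set of $F+b$ lacks an inner ball. Otherwise, for almost every $b$ in an explicit finite dimensional space, the attainable sets of $F+b$ from every closed set have locally uniform inner balls at all positive times. The same alternative holds for smooth control-affine systems with independent control fields and a smooth or subanalytic convex control set. Thus, two controls in a disc suffice in every dimension. When such control-affine systems are analytic, the radius is at least a power of the time. For the regularized systems we deduce an exterior sphere condition for the minimum time function, with no assumption on the closed target or on controllability.
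\end{abstract}
\maketitle

\section{Introduction}
We study the regularizing effect of the differential inclusion
\begin{equation}\label{System}
\dot x(s)\in F(x(s)),\qquad F(x)=\co f(x,U)\subset\R^n,\qquad n\ge2,
\end{equation}
on an arbitrary nonempty closed set $\cS\subset\R^n$. The \emph{attainable set} $\cA(\cS,t)$ consists of the points $x(t)$, where $x(\cdot)$ solves \eqref{System} and $x(0)\in\cS$. The \emph{minimum time function} with target $\cS$ is
\[
T(x_0)=\inf\{t\ge0\ |\ \cA(\{x_0\},t)\cap\cS\ne\emptyset\}\in[0,\infty].
\]
Equivalently, $T(x_0)$ is the first time at which the attainable set from $\cS$ of the reversed dynamics $-F$ contains $x_0$.

Semiconcavity theory for $T$ needs a source of inner balls for these sets. One source is the target. If $\cS$ has the inner ball property, then $T$ is semiconcave under Petrov's condition \cite{CS0}. If $T$ is only continuous, its hypograph still satisfies an exterior sphere condition, and $T$ is twice differentiable almost everywhere \cite{CK,K}.

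For a general target, the balls have to be created by the dynamics. Cannarsa and Frankowska \cite{CF} proved that this happens when the velocity sets have the inner ball property (see also \cite{CC}). Cannarsa and Nguyen \cite{CN} extended this result to inclusions with a semiconvex Hamiltonian $H$ such that $\nabla_pH$ is Lipschitz in $x$, and derived the exterior sphere condition for any closed target, on open sets where $T$ is continuous. In these results $F(x)$ is an $n$-dimensional body with $C^{1,1}$ boundary. This rules out every control-affine system with fewer controls than states.

Less is known for such systems. With a quadratic cost and unbounded controls, semiconcavity holds in the absence of singular minimizers \cite{CR}. For analytic driftless systems satisfying H\"ormander's condition and arbitrary closed targets, Albano, Basco and Cannarsa \cite{ABC} prove that $T$ is locally Lipschitz off a null set when $n\le3$. They point out that \cite{CN} does not apply, and leave higher dimensions open.

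Our purpose is to determine which velocity sets are able to create inner balls. For a given system the answer depends on the drift, as Example~1 below shows. Once a null set of drifts is discarded, it depends on a single geometric feature. Recall that a \emph{vertex} of a convex set is a point at which the normal cone has nonempty interior. Let $f$ be real analytic with linear growth, and let $U$ be compact and subanalytic. Theorem~\ref{Main} says that exactly one of the following occurs.
\begin{itemize}
\item $F(x)$ has a vertex for every $x$ in some nonempty open set. Then, whatever smooth drift is added to $F$, some attainable set from a point has a corner with no inner ball.
\item For almost every polynomial vector field $\pi$ of degree at most $3n+2$, the inclusion $\dot x\in F(x)+e^{-|x|^2}\pi(x)$ gives inner balls to $\cA(\cS,t)$ for every closed $\cS$ and every $t>0$. The radius is locally uniform and independent of $\cS$.
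\end{itemize}
The map $f$ is not perturbed and no rank condition is imposed on it. The sets $F(x)$ may have edges and flat faces, and their dimension may vary with $x$. The alternative also holds for $C^\infty$ control-affine systems with independent control fields and a smooth or subanalytic convex control set. For those with analytic data, we bound the radius from below by $ct^N$. In the second case of the alternative, the exterior sphere condition for $T$ holds for almost every drift and every closed target, even where $T$ is discontinuous (Corollary~\ref{Final}). The theorem does not decide whether a prescribed drift is exceptional, so it does not settle the driftless question of \cite{ABC}.

The proof has two steps. We first show that inner balls exist if the two-sided variations of each boundary trajectory span a hyperplane, provided an accessibility condition holds (Theorem~\ref{Criterion}). We then show that, in the absence of vertices, a second covector annihilating these variations solves an overdetermined system, which has no solution for almost every drift.

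The closest predecessors of the second step are the generic corank one theorems of Bonnard and Kupka \cite{BK} and of Chitour, Jean and Tr\'elat \cite{CJT1,CJT2}; see \cite{Ri} for a related application to sub-Riemannian distances. They concern distributions and control-affine systems with unconstrained controls, and they perturb all the vector fields. Perturbing only the drift is in the spirit of Ma\~n\'e's perturbations by potentials \cite{Ma}. We replace bracket computations by a passage from measurable to formal solutions (Lemma~\ref{Formal}). That lemma combines Morse's decomposition of a zero set \cite{Mo} with a dimension reduction of the kind used by Sussmann \cite{Su} for analytic systems.

The paper is organized as follows. Section~\ref{notation} contains notation and the lemma on formal solutions. In Section~\ref{Pre} we state the hypotheses, introduce multipliers, and decompose the graph of $F$. The main results are proved in Section~\ref{main}.

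\section{Notation and preliminary results}\label{notation}
Covectors are written as rows, and are identified with vectors through the Euclidean product. Smooth means $C^\infty$, analytic means real analytic, and submanifolds are embedded. A smooth map is \emph{flat} at a point if it vanishes there with all its derivatives. The letters $c,C$ denote positive constants that may change from line to line. A function is \emph{semiconcave} on a ball if it becomes concave after subtracting $C|x|^2$. For a convex set $K$ and $v\in K$, we set
\[
N_K(v)=\{p\ |\ p(v'-v)\le0\ \text{for all }v'\in K\}.
\]

\begin{Definition}
A closed set $Z$ has an \emph{inner ball} of radius $r>0$ at $z\in\partial Z$ if some closed ball of radius $r$ contains $z$ and is contained in $Z$.
\end{Definition}

There is no inner ball at $z$ if two smooth functions with independent differentials at $z$ both attain their maximum over $Z$ at $z$.

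We use the following facts on bounded subanalytic sets (see \cite{BM,DM}). They are stable under finite unions, intersections, differences, closures and projections. Each is a finite disjoint union of analytic cells, and the projection onto an initial group of coordinates maps a cell submersively onto a cell. If $Z\neq\emptyset$, then $\dim(\overline Z\setminus Z)<\dim Z$. A subanalytic multifunction with nonempty values has a subanalytic selection, which is analytic on each cell of a suitable partition. Finally, if $\varphi,\psi$ are continuous subanalytic functions on a compact set and $\psi=0$ implies $\varphi=0$, then $|\varphi|\le C|\psi|^\alpha$ for some $\alpha\in(0,1]$ (\L ojasiewicz's inequality).

\begin{Lemma}\label{Formal}
Let $\cM$ be a smooth manifold and let $z,Y:\cM\to\R^q$ be smooth. Let $E\subset\R$ have positive measure, let $w:E\to\cM$ be measurable, and let $\bar z(\cdot)$ be a Lipschitz arc with
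\[
\bar z(s)=z(w(s)),\qquad \dot{\bar z}(s)=Y(w(s))\qquad\forall s\in E.
\]
Then there is a smooth curve $\omega$ in $\cM$ such that $\omega(0)\in w(E)$ and $\frac{d}{ds}z(\omega(s))-Y(\omega(s))$ is flat at $s=0$.
\end{Lemma}

\begin{proof}
Replace $\cM$ by a submanifold of least dimension whose preimage under $w$ has positive measure, and $E$ by that preimage. In a chart, the points where a smooth function $\varphi$ vanishes without being flat lie in the countably many hypersurfaces $\{\partial^I\varphi=0,\ d\partial^I\varphi\ne0\}$. Hence, by minimality,
\begin{equation}\label{flat}
\varphi\text{ is flat at }w(s)\text{ for a.e. }s\text{ such that }\varphi(w(s))=0.
\end{equation}
After shrinking $E$, we may assume that $dz$ has constant rank on $w(E)$, and that $w(E)$ lies in a chart $(\alpha,\beta)$ with $\dim\alpha$ equal to this rank and, up to the order of components,
\[
z(\alpha,\beta)=(\alpha,\chi(\alpha,\beta)).
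\]
Split $Y=(Y',Y'')$ accordingly, write $w(s)=(\alpha(s),\beta(s))$, and let $k=\dim\beta$. Since $\chi_\beta$ vanishes on $w(E)$, it is flat at $w(s)$ for a.e. $s\in E$.

For a.e. $s\in E$ there are $s_j\in E\setminus\{s\}$ such that
\begin{equation}\label{holder}
s_j\to s,\qquad |\beta(s_j)-\beta(s)|\le|s_j-s|^{1/(k+1)}.
\end{equation}
Indeed, the remaining points form countably many sets on each of which $\beta$ is bounded and $|s-s'|\le|\beta(s)-\beta(s')|^{k+1}$. Such a set is covered by $O(\varepsilon^{-k})$ sets of diameter at most $\varepsilon^{k+1}$, so it is null.

As $\alpha(\cdot)$ is Lipschitz, \eqref{holder} and the flatness of $\chi_\beta$ give
\[
\chi(\alpha(s_j),\beta(s_j))-\chi(\alpha(s_j),\beta(s))=O(|s_j-s|^2).
\]
Computing $\dot{\bar z}(s)$ along $s_j$, we find $Y''=\chi_\alpha Y'$ at $w(s)$ for a.e. $s\in E$. By \eqref{flat}, $Y''-\chi_\alpha Y'$ is flat at some point of $w(E)$. Let $\omega$ be the solution of $\dot\alpha=Y'(\alpha,\beta)$, $\dot\beta=0$ issuing from this point.
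\end{proof}

\section{Hypotheses and some consequences}\label{Pre}
The following assumption is in force throughout.

\smallskip
\noindent{\bf Hypothesis (F):} $F(x)=\co f(x,U)$, where $U$ is a compact smooth submanifold without boundary of a Euclidean space, $f:\R^n\times U\to\R^n$ is smooth, and $|f(x,u)|\le C(1+|x|)$. The components of $U$ may have different dimensions.

\smallskip
For the main theorem we require one of two structural conditions.

\smallskip
\noindent{\bf Hypotheses (A):}
\begin{enumerate}
\item[(A1)] $U$ and $f$ are analytic.
\item[(A2)] $F(x)=f_0(x)+M(x)K$, where $f_0$ and the $n\times m$ matrix $M$ are smooth, $M(x)$ is injective for all $x$, and the compact convex set $K\subset\R^m$ is either subanalytic or a body with smooth boundary.
\end{enumerate}

\noindent{\bf Hypothesis (V):} the set of points $x$ such that $F(x)$ has a vertex has empty interior.

\begin{Rem}\rm
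Every compact subanalytic set is an analytic image of a compact analytic manifold \cite[Theorem 0.1]{BM}, and the latter embeds analytically in a Euclidean space \cite{Mor}. So (A1) covers analytic systems with any compact subanalytic control set. Under (A2) we always take $f(x,u)=f_0(x)+M(x)\phi(u)$, where $\phi$ is such an analytic map onto $K$, or the inclusion of $U=\partial K$. In this case (V) means that $K$ has no vertex. For a smooth body it means that $m\ge2$.
\end{Rem}

The attainable sets are the time sections of the closed set
\[
\cR(\cS)=\{(x,t)\ |\ t\ge0,\ x\in\cA(\cS,t)\}\subset\R^{n+1}.
\]

\begin{Definition}
We say that $F$ is \emph{regularizing} if, for every compact $Q\subset\R^n$ and $t_0\in(0,1]$, there is $r>0$ with the following properties for every closed $\cS$, every $t\ge t_0$ and every $x\in Q$:
\begin{enumerate}
\item if $x\in\partial\cA(\cS,t)$, then $\cA(\cS,t)$ has an inner ball of radius $r$ at $x$;
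\item if $(x,t)\in\partial\cR(\cS)$, then $\cR(\cS)$ has an inner ball of radius $r$ at $(x,t)$.
\end{enumerate}
The \emph{rate is polynomial} if one can take $r=ct_0^N$, with $c,N>0$ depending only on $F$ and $Q$.
\end{Definition}

A \emph{process} on $[0,t]$, $t>0$, is a pair $(x,\mu)$, where $s\mapsto\mu_s$ is a measurable family of probability measures on $U$ and $\dot x=\int f(x,u)\,d\mu_s$. Every solution of \eqref{System} is the trajectory of a process. The processes on $[0,t]$ that end in a given compact set form a sequentially compact set, for uniform convergence of $x$ and weak$^*$ convergence of $d\mu_s\,ds$ (see \cite{W}). We fix a probability measure $\mu^*$ whose support is $U$.

It is convenient to treat time as a state. Put $y=(x,\tau)$ and $\hat f=(f,1)$. If the $\nu_s$ are positive measures with mass in $[1/2,2]$, every solution of
\begin{equation}\label{extended}
\dot y=\int_U\hat f(y,u)\,d\nu_s
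\end{equation}
becomes a solution of \eqref{System} when parameterized by $\tau$. Therefore $\cR(\cS)$ is forward invariant under \eqref{extended}.

A \emph{multiplier} of a process is an arc $\zeta(s)=(p(s),-h)$, with $h$ constant, such that for a.e. $s$
\begin{equation}\label{mult}
\dot p=-p\int_Uf_x\,d\mu_s,\qquad p\,f(x,u)=h,\quad p\,\partial_uf(x,u)=0\quad\forall u\in\supp\mu_s.
\end{equation}
The \emph{corank} of the process is the dimension of its space of multipliers. Since $h=p\dot x$, independent multipliers have independent components $p(s)$ for every $s$. A \emph{Pontryagin multiplier} is a nonzero multiplier such that $p(s)f(x(s),u)\le h$ for all $s$ and all $u\in U$.

Let $\xi_1,\dots,\xi_J$ be the orthogonal projections onto $TU$ of the coordinate fields of the ambient space. Set $\hat f_0=\hat f$ and $\hat f_j=\partial_u\hat f\,\xi_j$. Given a process on $[0,t]$, let $y(s)=(x(s),s)$, and let $\Phi(s)$ be the transition matrix from $s$ to $t$ of the linearization of \eqref{extended} along $y$, with $\nu=\mu$. Its \emph{Gramian} is
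\[
\cG=\sum_{j=0}^J\int_0^t\!\!\int_U\big(\Phi(s)\hat f_j(y(s),u)\big)\big(\Phi(s)\hat f_j(y(s),u)\big)^{\!\top}d\mu_s\,ds.
\]
The multipliers are the arcs $\zeta\Phi(s)$ with $\zeta\in\ker\cG$. The Gramian is continuous for the above convergence of processes. For a fixed control it is locally Lipschitz in $x(t)$, uniformly over controls and $t\le1$.

\begin{Lemma}\label{Variation}
For every compact $Q$ there are $c,C>0$ with the following property. For every process on $[0,t]$, $t\le1$, ending in $Q$, there is a smooth map $\Theta:B(0,c)\subset\R^{n+1}\to\R^{n+1}$ whose values are reachable from $y(0)$ by \eqref{extended}, and such that
\[
\Theta(0)=y(t),\qquad D\Theta(0)=\cG,\qquad |D\Theta|+|D^2\Theta|\le C.
\]
If $\cG\ge\kappa I$ with $\kappa\in(0,1]$, the image of $\Theta$ contains $B(y(t),c\kappa^2)$.
\end{Lemma}

\begin{proof}
Let $a_j(s,u)=\theta\,\Phi(s)\hat f_j(y(s),u)$. Define $\Theta(\theta)$ as the value at time $t$ of the solution of
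\[
\dot z=\int_U(1+a_0)\,\hat f\Big(z,\exp\Big(\sum_{j\ge1}a_j\xi_j\Big)(u)\Big)d\mu_s,\qquad z(0)=y(0),
\]
where $\exp$ is the time one flow on $U$ with the coefficients $a_j(s,u)$ frozen. For small $\theta$ this equation has the form \eqref{extended}. Its right-hand side is smooth in $(z,\theta)$, with locally uniform bounds, and linearization at $\theta=0$ gives $D\Theta(0)=\cG$. The last assertion follows from the quantitative inverse function theorem.
\end{proof}

We call $(x,\mu)$ a \emph{boundary process} if $(x(0),x(t),t)$ lies on the boundary of
\[
\mathcal E=\{(x_0,y)\ |\ y\in\cR(\{x_0\})\}\subset\R^{2n+1}.
\]
This property depends only on the trajectory, and is preserved by limits. The next lemma is the maximum principle in the form we need.

\begin{Lemma}\label{PMP}
Every boundary process has a Pontryagin multiplier.
\end{Lemma}

\begin{proof}
As $\nu$ ranges over the controls allowed in \eqref{extended}, the vectors
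\[
k(\nu)=\int_0^t\Phi(s)\int_U\hat f(y(s),u)\,d(\nu_s-\mu_s)\,ds
\]
form a convex set containing $0$. Suppose that $0$ is an interior point. Then there are a simplex $\Delta$ with $0$ in its interior and an affine map $z\mapsto\nu(z)$ on $\Delta$ such that $k(\nu(z))=z$. The control $\mu+\varepsilon(\nu(z)-\mu)$ steers $(x_0,0)$ to
\[
y(t)+\varepsilon z+O(\varepsilon^2+|x_0-x(0)|),
\]
continuously in $z$. Fix a small $\varepsilon$. By Brouwer's theorem, these points cover a fixed neighborhood of $y(t)$ for all $x_0$ near $x(0)$. This is impossible for a boundary process.

So there is $\zeta\ne0$ such that $\zeta k(\nu)\le0$ for all $\nu$. Let $E$ be any measurable set of times. The choice $\nu=(1\pm\frac12\mathbf 1_E)\mu$ gives $\int\zeta\Phi(s)\hat f\,d\mu_s=0$ a.e. The choice $\nu=\mu+\mathbf 1_E\delta_u$ gives $\zeta\Phi(s)\hat f(y(s),u)\le0$. Hence this function of $u$ attains its maximum, zero, on $\supp\mu_s$. Since $U$ has no boundary, \eqref{mult} follows.
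\end{proof}

We finally decompose the graph of $F$. Let $W$ be the disjoint union, for $1\le k\le n^2+n+1$, of the manifolds of points $w=(\lambda_1,\dots,\lambda_k,u_1,\dots,u_k)$ with $\lambda_i>0$, $\sum\lambda_i=1$ and $u_i\in U$. Set
\[
g(x,w)=\sum_i\lambda_if(x,u_i),\qquad G(x,w)=(x,g(x,w)).
\]
The image of $G$ is the graph of $F$.

\begin{Proposition}\label{Strata}
Assume (V), and either (A1) or (A2). Then the graph of $F$ is a countable union of submanifolds $\Gamma\subset\R^{2n}$, each mapped submersively by $(x,v)\mapsto x$ onto a submanifold $X$, and each of one of the following types.
\begin{enumerate}
\item[(I)] $\dim X=n<\dim\Gamma$, and $\range dG(x,w)\supset T_{G(x,w)}\Gamma$ whenever $G(x,w)\in\Gamma$.
\item[(II)] $\dim X<n$.
\item[(III)] $\dim X=\dim\Gamma=n$, and there is a smooth $e:\Gamma\to\R^n\setminus\{0\}$ such that $p\,e(x,v)=0$ for all $p\in N_{F(x)}(v)$.
\end{enumerate}
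For types (II) and (III), there is a smooth $w_\Gamma:\Gamma\to W$ with $g(x,w_\Gamma(x,v))=v$.
\end{Proposition}

\begin{proof}
Assume (A1), and restrict $x$ to a cube. By induction on the dimension, it suffices to show that any cell $\Gamma$ contained in the graph has the stated properties after a subanalytic set of smaller dimension is removed.

Partition $G^{-1}(\Gamma)$ into cells. By Sard's theorem, the critical values of the maps induced by $G$ from these cells to $\Gamma$ form a subanalytic set of smaller dimension. Outside this set, the range condition in (I) holds. A subanalytic selection of $G^{-1}$ provides $w_\Gamma$, analytic outside a set of smaller dimension. If $\dim X=\dim\Gamma=n$, then by (V) the points of $\Gamma$ that are vertices form a set of smaller dimension. At the other points $N_{F(x)}(v)$ lies in a hyperplane, and a subanalytic selection of unit normals provides $e$. We remove the closures of the exceptional sets.

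Assume (A2), and put $\psi(w)=\sum\lambda_i\phi(u_i)$. Then $K$ is a finite union of manifolds $K'$ such that $\range d\psi(w)\supset T_{\psi(w)}K'$ whenever $\psi(w)\in K'$. For subanalytic $K$ this follows from the preceding argument. For a smooth body, take $\partial K$ and the interior of $K$. The range of $d\psi(w)$ contains $T_{u_1}\partial K$ and $\psi(w)-u_1$. If $\psi(w)$ is an interior point, these span $\R^m$. Otherwise, $u_1$ lies on the supporting hyperplane at $\psi(w)$, and so $T_{u_1}\partial K=T_{\psi(w)}\partial K$.

Now let $\Gamma=\{(x,f_0(x)+M(x)k)\ |\ x\in\R^n,\ k\in K'\}$. This is of type (I) if $\dim K'>0$. If $K'=\{k\}$, it is of type (III), with $w_\Gamma$ constant and $e=M(x)e_0$, where $e_0\ne0$ is orthogonal to $N_K(k)$.
\end{proof}

\section{Main results}\label{main}
\subsection{Part I} We begin with a criterion for an individual system.

\begin{Theorem}\label{Criterion}
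Assume (F), and suppose that
\begin{enumerate}
\item[(C1)] every boundary process has corank one;
\item[(C2)] for every $x\in\R^n$ and $\delta\in(0,1]$, some process on $[0,\delta]$ ending at $x$ has corank zero.
\end{enumerate}
Then $F$ is regularizing. The rate is polynomial if (A1) holds together with the following stronger conditions:
\begin{enumerate}
\item[(C1$'$)] every process with a Pontryagin multiplier has corank one;
\item[(C2$'$)] every process with the constant control $\mu^*$ has corank zero.
\end{enumerate}
\end{Theorem}

The proof rests on two lemmas. The first constructs the ball. Two-sided variations produce a hypersurface through the endpoint, and a control of corank zero sweeps it across one side.

\begin{Lemma}\label{Ball}
For every compact $Q$ there are $\varepsilon,c\in(0,1)$ with the following property. Let $\cS$ be closed, let $\gamma,\kappa\in(0,1]$, and let $\bar y=(\bar x,t)\in\partial\cR(\cS)$ with $\bar x\in Q$. Suppose that
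\begin{enumerate}
\item a process from $\cS$ reaches $\bar x$ at time $t$, and the Gramian $\cG$ of a final piece, of duration at most one, has a unit null vector $\zeta$ and satisfies $\cG\ge\gamma I$ on $\zeta^\perp$;
\item a process of duration $\delta=\varepsilon^2\gamma^2$ ending at $\bar x$ has Gramian at least $\kappa I$.
\end{enumerate}
Then $\cR(\cS)$ contains one of the two balls $\overline B(\bar y\pm r\zeta,r)$, where $r=c\min\{\gamma^2,\kappa^2\}$.
\end{Lemma}

\begin{proof}
Write $\cR=\cR(\cS)$ and move the origin to $\bar y$. Let $\Psi_s$, $0\le s\le\delta$, be the flow of \eqref{extended} for the control in (2). We claim that
\begin{equation}\label{gap}
\Psi_\delta(\cR)\cap B(0,\eta)=\emptyset,\qquad\text{where }\eta=\min\{\delta,c\kappa^2\}
\end{equation}
and $c$ is small. Indeed, if $y'\in\cR$ and $|\Psi_\delta(y')|<\eta$, the process from $y'$ with this control has Gramian at least $(\kappa-C\eta)I\ge\frac\kappa2I$. By Lemma~\ref{Variation}, $\cR$ then contains $B(\Psi_\delta(y'),2\eta)$, contrary to $0\in\partial\cR$.

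Let $\Theta$ be the map of Lemma~\ref{Variation} for the final piece in (1). The maps $\Theta_s=\Psi_s\circ\Theta$ take values in $\cR$. Let $\Pi$ be the orthogonal projection onto $\zeta^\perp$, and let $D=\{\theta\in\zeta^\perp\ |\ |\theta|\le\varepsilon\gamma\}$. If $\varepsilon$ is small, then
\[
|\Theta_s(0)|\le C\delta,\qquad |D\Theta_s-\cG|\le C(\varepsilon\gamma+\delta)\le\gamma/2\quad\text{on }D.
\]
For $z\in\zeta^\perp$ with $|z|\le\delta$, the map
\[
\theta\mapsto\theta-(\cG|_{\zeta^\perp})^{-1}\big(\Pi\Theta_s(\theta)-z\big)
\]
is $\frac12$-Lipschitz on $D$. Its value at $0$ has norm at most $C\delta/\gamma\le\varepsilon\gamma/2$. So it has a unique fixed point $\theta(s,z)\in D$, which is continuous in $(s,z)$. Setting $\varphi(s,z)=\zeta\,\Theta_s(\theta(s,z))$, we obtain
\[
z+\varphi(s,z)\zeta\in\cR\qquad(0\le s\le\delta,\ |z|\le\delta).
\]
Since $|\theta(0,z)|\le2|z|/\gamma$ and $\zeta\cG=0$, we have $|\varphi(0,z)|\le C|z|^2/\gamma^2$. By \eqref{gap}, $|\varphi(\delta,z)|\ge\eta/2$ for $|z|\le\eta/2$. The sign of $\varphi(\delta,\cdot)$ is constant there, and we may take it positive by changing $\zeta$ into $-\zeta$. The intermediate value theorem in $s$ now gives
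\[
z+a\zeta\in\cR\qquad\text{whenever}\quad |z|\le\eta/2,\quad C|z|^2/\gamma^2\le a\le\eta/2.
\]
This region contains $\overline B(r\zeta,r)$ for $r\le\min\{\eta/4,\gamma^2/(2C)\}$.
\end{proof}

The second lemma is a \L ojasiewicz inequality for trajectories with measurable controls.

\begin{Lemma}\label{Loj}
Let $U$ be analytic, let $Z\subset\R^q$ be compact and subanalytic, and let $Y:\R^q\times U\to\R^q$ and $\varphi:\R^q\times U\to[0,\infty)$ be analytic. Consider all pairs $(z,\mu)$ on intervals $[0,t]$, $0<t\le1$, such that $\dot z=\int Y(z,u)\,d\mu_s$ and $z([0,t])\subset Z$. If
\[
\mathcal J=\int_0^t\!\!\int_U\varphi(z(s),u)\,d\mu_s\,ds
\]
is positive for every such pair, then $\mathcal J\ge ct^N$ for all of them, for some $c,N>0$.
\end{Lemma}

\begin{proof}
For a compact subanalytic $Z_1\subset Z$, put $d_{Z_1}=\min\{1,\dist(\cdot,Z_1)\}$, with $d_\emptyset=1$. We prove by induction on $\dim Z_1$ that all pairs satisfy
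\begin{equation}\label{induction}
\varepsilon:=\mathcal J+\max_{s}d_{Z_1}(z(s))\ge ct^N,
\end{equation}
with $c,N$ depending on $Z_1$. The case $Z_1=\emptyset$ is trivial, and the case $Z_1=Z$ is the lemma.

Let $\Lambda(z)=\co\{(Y(z,u),\varphi(z,u))\ |\ u\in U\}$, and let $|Y|\le C_0$ on $Z\times U$. Denote by $D$ the closure of
\[
\{(a,v,\tau)\ |\ a\in Z_1,\ a+\tau v\in Z_1,\ |v|\le C_0+2,\ 0<\tau\le1\}.
\]
On $D$ consider the continuous subanalytic function
\[
\psi(a,v,\tau)=\tau+\dist\big((v,0),\Lambda(a)\big).
\]
Let $Z_2\subset Z_1$ be the projection of its zero set onto the first factor.

Suppose that $\dim Z_2=\dim Z_1$. Then there are a nonempty analytic manifold $O\subset Z_2$, open in $Z_1$, and an analytic map $v$ on $O$ such that $(a,v(a),0)\in D$ and $(v(a),0)\in\Lambda(a)$. Being a limit of secants, $v(a)$ is tangent to $O$. By measurable selection, an integral curve of $v$ gives a pair with $\mathcal J=0$, a contradiction. Thus $\dim Z_2<\dim Z_1$. Moreover, \L ojasiewicz's inequality gives $d_{Z_2}(a)\le C\psi(a,v,\tau)^\alpha$ on $D$.

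To prove \eqref{induction}, we may assume that $\tau:=\sqrt\varepsilon\le t/2$. For $s\le t/2$, choose $a,a'\in Z_1$ within $\varepsilon$ of $z(s),z(s+\tau)$, and let $v=(a'-a)/\tau$. Then $(a,v,\tau)\in D$. The mean of $(Y,\varphi)$ along the pair over $[s,s+\tau]$ lies within $C\tau$ of both $(v,0)$ and $\Lambda(a)$. Hence $\psi(a,v,\tau)\le C\tau$, and $d_{Z_2}(z(s))\le C\varepsilon^{\alpha/2}$. The induction hypothesis for $Z_2$ on $[0,t/2]$ yields $C\varepsilon^{\alpha/2}\ge c(t/2)^{N'}$, which implies \eqref{induction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Criterion}]
Fix $Q$ and $t_0$. The boundary processes on $[0,t_0]$ ending in $Q$ form a compact set. By (C1), the second smallest eigenvalue of their Gramians is at least some $\gamma(t_0)\in(0,1]$. By (C2) and a finite covering of $Q$, for each $\delta$ there is $\kappa(\delta)\in(0,1]$ such that every point of $Q$ is the endpoint of a process on $[0,\delta]$ with Gramian at least $\kappa(\delta)I$.

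Let $(x,t)\in\partial\cR(\cS)$ with $x\in Q$ and $t\ge t_0$, and take a process from $\cS$ reaching $x$ at time $t$. Its final piece of duration $t_0$ is a boundary process, since otherwise $(x,t)$ would be interior to $\cR(\cS)$. Lemma~\ref{Ball} gives an inner ball with center $(x,t)\pm r\zeta$, where
\begin{equation}\label{radius}
r=c\min\big\{\gamma(t_0)^2,\ \kappa\big(\varepsilon^2\gamma(t_0)^2\big)^2\big\}.
\end{equation}
Here $\zeta=(p,-h)$ is the final value of a multiplier. By \eqref{mult} and Gronwall's lemma, $|h|\le C|p|$, so $|p|\ge c$. The section of the ball at time $t$ is a ball of radius $r|p|$ that contains $x$ and lies in $\cA(\cS,t)$. Since $x\in\partial\cA(\cS,t)$ implies $(x,t)\in\partial\cR(\cS)$, we conclude that $F$ is regularizing.

Now assume (A1), (C1$'$) and (C2$'$). Apply Lemma~\ref{Loj} to the state and adjoint equations for $z=(x,\zeta^1,\zeta^2)$, with $\varphi=\sum_{i,j}(\zeta^i\hat f_j)^2$ and
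\[
Z=\big\{|z|\le C,\ \ |\zeta^1\wedge\zeta^2|\ge1/C,\ \ \zeta^1\hat f(x,u)\le0\ \ \forall u\in U\big\}.
\]
Condition (C1$'$) ensures that $\mathcal J>0$. Given a boundary process on $[0,t_0]$ ending in $Q$, let $\zeta^1$ be a Pontryagin multiplier with $|\zeta^1(t_0)|=1$, and let $\zeta^2(t_0)$ be any unit vector orthogonal to $\zeta^1(t_0)$. The resulting arc stays in $Z$ if $C=C(Q)$ is large, and $\mathcal J=\zeta^2(t_0)\,\cG\,\zeta^2(t_0)^\top$. So we can take $\gamma(t_0)=ct_0^N$.

Next apply the lemma to $z=(x,\zeta)$ on $\{|z|\le C,\ |\zeta|\ge1/C\}$, with $Y$ and $\varphi$ averaged with respect to $\mu^*$. By (C2$'$), we can take $\kappa(\delta)=c\delta^N$. Then \eqref{radius} gives a polynomial rate.
\end{proof}

\noindent{\bf Example 1.} Let $\dot x=Ax+Mu$, with $u$ in the unit disc of $\R^2$ and $U$ the unit circle. Take $A=\mathrm{diag}(2,4,\dots,2^n)$, and let the $i$-th row of $M$ be $(1,i)$. Any two solutions $p,q$ of the adjoint equation satisfy
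\[
\det\big(p(s)M,\,q(s)M\big)=\sum_{i<j}(j-i)\,(p_iq_j-p_jq_i)(0)\,e^{-(2^i+2^j)s},
\]
and the exponents are distinct. If both are multipliers, then $pM$ and $qM$ annihilate a common tangent vector to $U$. So the determinant vanishes, and $p,q$ are dependent. A multiplier for $\mu^*$ has $pM\equiv0$; it is then parallel to every $q$, hence zero. By Theorem~\ref{Criterion}, this system is regularizing at a polynomial rate in every dimension.

On the other hand, consider the controllable system $\ddot z=u$ in the plane, with the same control set. The endpoint of the constant control $(1,0)$ maximizes both $z_1$ and $\dot z_1$ over $\cA(\{0\},t)$, so there is no inner ball at this point. Exceptional drifts therefore exist.

\subsection{Part II} Let $\cB$ be a finite dimensional affine space of smooth vector fields with at most linear growth. We assume that, at every $x\in\R^n$, every jet of order $3n+2$ is the jet of some $b\in\cB$. For instance, one can take
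\begin{equation}\label{family}
\cB=\{e^{-|x|^2}\pi(x)\ |\ \pi\text{ a polynomial vector field of degree at most }3n+2\}.
\end{equation}
``Almost every'' refers to Lebesgue measure on $\cB$.

\begin{Theorem}\label{Main}
Assume (F), and either (A1) or (A2). The following are equivalent.
\begin{enumerate}
\item[(a)] Hypothesis (V) holds.
\item[(b)] $F+b$ is regularizing for almost every $b\in\cB$.
\item[(c)] There is a smooth vector field $b$ with at most linear growth such that all attainable sets $\cA(\{x_0\},t)$, $t>0$, of $F+b$ have an inner ball at each boundary point.
\end{enumerate}
If (V) and (A2) hold, $K$ is subanalytic, and $f_0$, $M$ and the elements of $\cB$ are analytic, then the rate is polynomial for almost every $b\in\cB$.
\end{Theorem}

All the genericity we need is contained in one lemma.

\begin{Lemma}\label{Count}
Let $\Gamma\subset\R^{2n}$ be a submanifold mapped submersively onto a submanifold $X\subset\R^n$ by $(x,v)\mapsto x$. Let $A:\Gamma\to\R^{n\times n}$ be smooth, and let $L$ be a smooth field on $\Gamma$ of $\sigma$-dimensional subspaces of $\R^n$. Suppose that $\ell=1$, or that $\ell=2$ and $\dim X=n$. Assume that
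\begin{equation}\label{over}
\dim\Gamma<n+\ell\sigma.
\end{equation}
Then, for almost every $b\in\cB$, the following is impossible: there are Lipschitz arcs $x(s)\in\R^n$ and $P(s)\in\R^{\ell\times n}$, with $P(s)$ of rank $\ell$, a constant $h\in\R^\ell$, and a set $E$ of positive measure on which $a:=(x,\dot x-b(x))\in\Gamma$ and
\begin{gather}
\dot P=-P\big(Db(x)+A(a)\big),\qquad P\dot x=h,\qquad P\,L(a)=0,\label{ext1}\\
P\big(\delta v-A(a)\delta x\big)=0\qquad\forall(\delta x,\delta v)\in T_a\Gamma.\label{ext2}
\end{gather}
\end{Lemma}

\begin{proof}
Suppose that such arcs exist. After shrinking $E$, one of the three cases below holds throughout $E$. In each case we place $b$ in a null set that does not depend on the arcs.

\smallskip
\emph{First case: $\dot x=0$.} Put $R=Db+A$, and let $\Pi_L$ be the orthogonal projection onto $L$. On $E$, the point $a=(x,-b(x))$ has zero derivative. Differentiating $P\Pi_L=0$ repeatedly at density points of $E$, we get $PR^j\Pi_L=0$ for all $j\ge0$, a.e. on $E$. So there are $a=(x,v)\in\Gamma$ and a subspace $\Lambda=\sum_jR^jL(a)$, of codimension $k\ge\ell$, such that
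\[
L(a)\subset\Lambda,\qquad b(x)=-v,\qquad (Db(x)+A(a))\Lambda\subset\Lambda.
\]
For fixed $k$, the pairs $(a,\Lambda)$ with $L(a)\subset\Lambda$ form a manifold of dimension $\dim\Gamma+k(n-\sigma-k)$. The other two requirements impose $n+k(n-k)$ independent affine conditions on $b$. Thus the triples $(b,a,\Lambda)$ form a manifold of dimension
\[
\dim\cB+\dim\Gamma-n-k\sigma<\dim\cB,
\]
whose projection to $\cB$ is null.

\smallskip
\emph{Second case: the restriction of $P$ to $T_xX$ has rank less than $\ell$.} Then $\dim X<n$, $\ell=1$, and $P=p$ annihilates $T_xX$. Using a countable covering, we may suppose that $X=\{\psi=0\}$ for a submersion $\psi$ defined on an open set. Define on $\Gamma$
\[
\Xi_b(x,v)=D\psi(x)\,(b(x)+v).
\]
Since $\psi(x(s))=0$ on $E$, we have $\Xi_b(a)=0$ a.e. on $E$. Moreover, $p=\lambda D\psi(x)$ on $E$, with $\lambda(s)\ne0$ locally Lipschitz. Differentiating, we find $\dot p\,\delta x=\lambda D^2\psi(\dot x,\delta x)$ for $\delta x\in T_xX$, a.e. on $E$. So, for $(\delta x,\delta v)\in T_a\Gamma$,
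\[
\lambda\,d\Xi_b(\delta x,\delta v)=\dot p\,\delta x+p\,(Db\,\delta x+\delta v)=p\,(\delta v-A\,\delta x)=0.
\]
Hence $0$ is a critical value of $\Xi_b$. But $(b,a)\mapsto\Xi_b(a)$ is a submersion. By the parametric transversality theorem, $0$ is a regular value of $\Xi_b$ for almost every $b$.

\smallskip
\emph{Third case: $\dot x\ne0$ and $P|_{T_xX}$ has rank $\ell$.} We may assume that $\dot x_1\ne0$ on $E$. Let
\[
\cM=\{(x,v,P)\ |\ (x,v)\in\Gamma,\ P\,L(x,v)=0,\ \operatorname{rank}P|_{T_xX}=\ell\},
\]
and put $q=(\ell+1)n$. By \eqref{over}, $\dim\cM=\dim\Gamma+\ell(n-\sigma)\le q-1$. Apply Lemma~\ref{Formal} on $\cM$ with
\[
z=\big(x,\,P,\,P(b(x)+v)\big),\qquad Y=\big(b(x)+v,\,-P(Db(x)+A),\,0\big).
\]
We obtain a smooth curve $\omega(s)=(x(s),v(s),P(s))$ in $\cM$, with $\dot x_1(0)\neq0$, along which the following hold to infinite order at $s=0$:
\begin{gather}
\tfrac{d}{ds}(P\dot x)=0,\label{jet1}\\
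b(x)=\dot x-v,\qquad P\,\partial_ib(x)=-(\dot P+PA)e_i\quad(2\le i\le n).\label{jet2}
\end{gather}
Here $e_1,\dots,e_n$ is the standard basis.

Let $d=3n+1$. The $(d+1)$-jets at $0$ of curves in $\cM$ with $\dot x_1(0)\ne0$ form a manifold of dimension at most $(d+2)(q-1)$. In a chart, $(P\dot x)^{(k)}(0)$ equals $P\,dx(\omega^{(k+1)}(0))$ plus terms involving lower derivatives of $\omega$, and $P\,dx$ has rank $\ell$. So the equations $(P\dot x)^{(k)}(0)=0$, $1\le k\le d$, given by \eqref{jet1} define a submanifold of codimension $\ell d$.

Fix a jet in this submanifold. The derivatives of order $0,\dots,d$ of \eqref{jet2} are $(d+1)(q-\ell)$ affine conditions on the $(d+1)$-jet of $b$ at $x(0)$. They are independent. Indeed, $(s,x_2',\dots,x_n')\mapsto x(s)+\sum_{i\ge2}x_i'e_i$ is a local diffeomorphism, so the $d$-jets of $b$ and of $\partial_ib$, $i\ge2$, along the curve can be prescribed freely, and $P(0)$ is onto. Therefore the pairs formed by $b$ and the jet of $\omega$ lie in a manifold of dimension at most
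\[
\dim\cB+(d+2)(q-1)-\ell d-(d+1)(q-\ell)=\dim\cB+q+\ell-d-2<\dim\cB.
\]
Its projection to $\cB$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
\emph{(a) implies (b).} We verify (C1) and (C2$'$) for $f+b$. We shall apply Lemma~\ref{Count} to countably many data $(\Gamma,A,L,\ell)$, all independent of $b$, and we take $b$ outside the union of the exceptional sets. For a manifold $\Gamma$ of Proposition~\ref{Strata}, let
\[
L_\Gamma(a)=\{\delta v\ |\ (0,\delta v)\in T_a\Gamma\},\qquad\dim L_\Gamma=\dim\Gamma-\dim X.
\]
Let $(x,\mu)$ be a boundary process of $f+b$. Then $a=(x,\dot x-b(x))$ belongs to some $\Gamma$ on a set $E$ of positive measure.

Suppose first that $\Gamma$ is of type (II) or (III). On $E$, replace $\mu_s$ by the measure $\sum\lambda_i\delta_{u_i}$ determined by $w_\Gamma(a(s))$. The trajectory does not change. So the new process is again a boundary process, and by Lemma~\ref{PMP} it has a Pontryagin multiplier $(p,-h)$. Set $A(a)=g_x(x,w_\Gamma(a))$. By \eqref{mult}, a.e. on $E$,
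\[
\dot p=-p(Db+A),\qquad p\dot x=h,\qquad p\,g_w(x,w_\Gamma(a))=0.
\]
Differentiating $v=g(x,w_\Gamma(x,v))$ along $\Gamma$ shows that $\delta v-A\delta x\in\range g_w$ for $(\delta x,\delta v)\in T_a\Gamma$. This gives \eqref{ext2}, and in particular $p\,L_\Gamma=0$. For type (II), take $L=L_\Gamma$. For type (III), take $L=\R e$, which $p$ annihilates because $p\in N_{F(x)}(v)$. In both cases \eqref{over} holds with $\ell=1$, and we contradict Lemma~\ref{Count}.

So $\Gamma$ is of type (I). Let $L=L_\Gamma$, and define $A(a)\delta x$ as the unique vector orthogonal to $L(a)$ such that $(\delta x,A(a)\delta x)\in T_a\Gamma$. Suppose that the original process has two independent multipliers, and let $P$ be the matrix whose rows are their components $p$. By Carath\'eodory's theorem, for each $s$ there is $w\in W$, with all $u_i$ in $\supp\mu_s$, such that
\[
(g,g_x)(x,w)=\int_U(f,f_x)(x,u)\,d\mu_s.
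\]
For a.e. $s\in E$, \eqref{mult} gives $Pg_w(x,w)=0$. Hence $P(\delta v-g_x\delta x)$ vanishes on the range of $dG(x,w)$, which contains $T_a\Gamma$. It follows that $PL=0$ and $Pg_x=PA$, so \eqref{ext1} and \eqref{ext2} hold. Since $\dim\Gamma=n+\sigma$ with $\sigma\ge1$, \eqref{over} holds with $\ell=2$. This again contradicts Lemma~\ref{Count}. Together with Lemma~\ref{PMP}, this proves (C1).

To prove (C2$'$), let $f^*=\int f\,d\mu^*$. For $u,u'$ in a countable dense subset of $U$, let $X$ be the open set where $f(x,u)\ne f(x,u')$, and let $L$ be spanned by $f(x,u)-f(x,u')$. These sets cover all $x$ for which $F(x)$ is not a singleton. If $F(x)=\{v\}$, then $(x,v)$ can only belong to a manifold of type (II). So the remaining points are covered by countably many manifolds $X$ with $\dim X<n$, and on these we take $L=\{0\}$. In both cases, let $\Gamma$ be the graph of $f^*$ over $X$ and let $A=Df^*$. Then \eqref{over} holds with $\ell=1$. A nonzero multiplier for the control $\mu^*$ would satisfy \eqref{ext1} and \eqref{ext2}, on a set of positive measure, for one of these data. Thus (C2$'$) holds, and Theorem~\ref{Criterion} gives (b).

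\smallskip
\emph{The rate.} Under (A2), $M(x)$ is injective, so $\int f_x\,d\mu_s$ is determined by $x$ and $\int f\,d\mu_s$. Hence a Pontryagin multiplier of a process is also a Pontryagin multiplier of any process with the same trajectory. The proof of (C1) used the boundary property only to obtain such multipliers, so it now proves (C1$'$). For analytic data, $f+b$ satisfies (A1), and Theorem~\ref{Criterion} gives a polynomial rate.

\smallskip
It is clear that \emph{(b) implies (c)}.

\smallskip
\emph{(c) implies (a).} Suppose that (V) fails. Then there are a nonempty open set $O$, a smooth selection $v(x)\in F(x)$ on $O$, and a ball $B(p_0,2\rho)$ contained in $N_{F(x)}(v(x))$ for all $x\in O$. Under (A1), select subanalytically a vertex and a ball in its normal cone, and restrict to a small open set on which the selection is analytic. Under (A2), take $v=f_0+Mk$ for a vertex $k$ of $K$.

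Let $b$ be any smooth field with at most linear growth, let $\Psi_s$ be the local flow of $v+b$, and fix $x_0\in O$. If $x(\cdot)$ is a trajectory of $F+b$ from $x_0$ and $p\in B(p_0,\rho)$, then for all small $s$, uniformly in $x(\cdot)$ and $p$,
\[
\frac{d}{ds}\,p\,\Psi_{-s}(x(s))=p\,D\Psi_{-s}(x(s))\big(\dot x-b(x)-v(x)\big)\le0,
\]
because $pD\Psi_{-s}\in B(p_0,2\rho)$. So, for small $t>0$, each function $p\,\Psi_{-t}$ attains its maximum over $\cA(\{x_0\},t)$ at $\Psi_t(x_0)$. As $n\ge2$, two of these functions have independent differentials. There is no inner ball at $\Psi_t(x_0)$, and (c) fails.
\end{proof}

We finally return to the minimum time function. Let $\cC=\{x\notin\cS\ |\ T(x)<\infty\}$. The passage from exterior spheres to partial regularity is well known (see \cite{K,MNV,NV}). We include a proof because $T$ may be discontinuous and $\cC$ need not be open.

\begin{Corollary}\label{Final}
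Assume (F), (V), and either (A1) or (A2). For almost every $b\in\cB$ and every nonempty closed target $\cS$, the minimum time function of $F+b$ has the following properties.
\begin{enumerate}
\item For every compact $Q$ disjoint from $\cS$ there is $r>0$ such that each point $(x,T(x))$, $x\in Q\cap\cC$, lies on the boundary of an open ball of radius $r$ disjoint from the hypograph of $T$.
\item $T$ is locally semiconcave on an open set $\Omega\subset\cC$ that contains every point of $\cC$ near which $T$ is Lipschitz. The Hausdorff dimension of $\cC\setminus\Omega$ is at most $n-\frac12$.
\end{enumerate}
In particular, $T$ has a second order expansion at almost every point of $\cC$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{Main}, applied to $-F$ and $-\cB$, the multifunction $-(F+b)$ is regularizing for almost every $b$. Let $\cR$ be its set $\cR(\cS)$. Then $T(x)=\min\{t\ |\ (x,t)\in\cR\}$. So $T$ is lower semicontinuous and has a positive lower bound on $Q$. Moreover, $(x,T(x))\in\partial\cR$ for $x\in\cC$, and $\cR$ lies in the epigraph of $T$. This proves (1).

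Let $\Omega$ be the set of points of $\cC$ near which $T$ is finite and semiconcave. For $x\in\cC$ in the interior of $Q$, let $\mathcal N(x)$ be the nonempty compact set of unit vectors $\nu$ such that $\overline B((x,T(x))+r\nu,r)\subset\cR$. They satisfy $\nu_{n+1}\ge0$.

Suppose that $\nu_{n+1}>0$ on $\mathcal N(x)$, as is the case if $T$ is Lipschitz near $x$. Then a smooth lower hemisphere touches $T$ from above at $x$, so $T$ is finite near $x$ and continuous at $x$. Since $\cR$ is closed, $\nu_{n+1}\ge c$ on $\mathcal N(x')$ for all $x'$ near $x$. On a small ball, $T$ is therefore the minimum of a family of functions with uniformly bounded Hessians. Hence $x\in\Omega$.

At each remaining point, choose $(\nu(x),0)\in\mathcal N(x)$. For two such points, (1) gives
\[
\nu(x)(x'-x)\le\frac1{2r}\big(|x'-x|^2+|T(x')-T(x)|^2\big).
\]
Split these points into countably many sets of diameter at most $r/4$, on each of which $T$ is bounded and $|\nu-e|\le1/8$ for some unit vector $e$. Exchanging $x$ and $x'$, we obtain on each set
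\[
|e(x'-x)|\le\tfrac14|x'-x|+\tfrac1{2r}|T(x')-T(x)|^2.
\]
Divide the range of $T$ into intervals of length $\varepsilon$, and $e^\perp$ into cubes of side $\varepsilon^2$. This covers the set by $O(\varepsilon^{-(2n-1)})$ pieces of diameter $O(\varepsilon^2)$. So its $\mathcal H^{n-1/2}$ measure is finite, which proves (2). The last assertion is Alexandrov's theorem.
\end{proof}

\noindent{\bf Example 2.} Let $f_1,f_2$ be any two smooth, everywhere independent vector fields on $\R^n$ with at most linear growth. For almost every $b$ in \eqref{family}, the system
\[
\dot x=b(x)+u_1f_1(x)+u_2f_2(x),\qquad u_1^2+u_2^2\le1,
\]
is regularizing, even if $f_1$ and $f_2$ commute. If the disc is replaced by a polygon, no smooth drift makes it regularizing.

For a system that is nonlinear in the control, let $n=2k\ge4$ and
\[
F=\co\{(\cos u,\sin u,\dots,\cos ku,\sin ku)\ |\ u\in\R\}.
\]
This body has no inner ball at $u=0$, where the first and third coordinates are both maximal. It has no vertex, because its extreme points lie on a regular closed curve contained in $F$. Since $0$ is an interior point, $T$ is Lipschitz for all small $b$ in \eqref{family}. By Corollary~\ref{Final}, for almost every such $b$ and every closed target $\cS$, the function $T$ is locally semiconcave on all of $\R^n\setminus\cS$.

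\end{document}
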